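# NESTED STATIONARY INNER ITERATIONS FOR LEAST SQUARES PROBLEMS: NEARLY MATCHING GMRES WITHOUT STORING ITS BASIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a least squares problem with an $m\times n$ matrix, $k$ steps of GMRES store $nk$ numbers. Short recurrences avoid this cost, but rounding errors delay their convergence. We give a randomized method based on nested stationary inner iterations that uses $k$ matrix-vector products and $m+n+k^2$ bits of memory, each up to a factor $k^{\varepsilon}\,\mathrm{polylog}((m+n)/\delta)$ for any fixed $\varepsilon>0$. The same factor bounds its word length. With probability at least $1-\delta$, its normal-equation residual is at most the largest residual of $k$ exact GMRES steps over all $\delta$-perturbations of the normal equation, plus a term proportional to $\delta$. Nothing is assumed about the rank or the distribution of the singular values. Each inner iteration combines a polynomial with a coarse correction whose basis is never stored. We also prove that the coarse correction cannot be omitted from the method.

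**Key words.** least squares problems, inner-outer iteration, GMRES method, superlinear convergence, finite precision, randomized preconditioner

**AMS subject classifications.** 65F08, 65F10, 65F20, 65G50, 68W20

## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$ have any rank and let $\boldsymbol b\in\mathbf R^m$. We are concerned with iterative methods for

$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|,\tag{1.1}$$

whose minimizers are the solutions of

$$A^{\mathsf T}A\boldsymbol x=A^{\mathsf T}\boldsymbol b.\tag{1.2}$$

CGLS [13] and LSMR [7] work with a few vectors. BA-GMRES [12] applies GMRES to $BA\boldsymbol x=B\boldsymbol b$. For $B=A^{\mathsf T}$ it has the same iterates as LSMR in exact arithmetic, but it keeps a whole orthonormal basis. In floating-point arithmetic this matters a great deal. With diagonal scaling, Morikuni and Hayami [20, Table 4.2] report 11,645 CGLS iterations against 1,817 BA-GMRES iterations on one problem, and more than $10^5$ against 5,376 on another. The price of $k$ GMRES steps is $nk$ stored numbers and order $nk^2$ operations.

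To save time and memory, they preconditioned BA-GMRES by stationary inner iterations. The theory in [20, 21] excludes breakdown for every rank, and [16] studies superlinear convergence. It does not say how much of the memory inner iterations can save while retaining the convergence of the full method.

For short recurrences, Greenbaum [11] bounded convergence in finite precision by polynomials that are small on tiny intervals around the eigenvalues. This can be far weaker than the bound in exact arithmetic. Musco, Musco, and Sidford [22] found matrices with condition number $\kappa$ and $O(\log^2\kappa)$ eigenvalues for which, with $O(\log\kappa)$ bits, such polynomials need degree $\Omega(\kappa^{1/5})$. Selective orthogonalization [25] counters the delay but needs the stored basis. Sketched GMRES [23] needs a well-conditioned basis, which its cheap recurrences are not guaranteed to produce.

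Randomized preconditioners can remove a group of large eigenvalues [3, 5, 6, 17]. The bit complexity of problems with both large and small outlying singular values is posed as Problem 2.9 in [1]. Kelner [15] solves nonsingular sparse systems in $n\cdot\mathrm{nnz}(A)$ bit operations up to logarithmic factors. That bound does not improve when GMRES converges early.

In this paper, we show that nested stationary inner iterations reduce the storage from about $nk$ to about $m+n+k^2$, with nearly the same number of matrix-vector products, for every spectrum. The comparison is with exact GMRES on small perturbations of (1.2). The overhead and the word length are $k^\varepsilon$ times a polylogarithm, for any fixed $\varepsilon>0$. To our knowledge, no earlier method with this storage had such a guarantee. The constants are large, and the result is a complexity theorem rather than a recommendation for practice.

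The main new step breaks an arbitrary GMRES polynomial of degree $k$ into $J$ stages of degree about $k^{1/J}$. Each stage solves a shifted system, except on a controlled number of eigenvectors. As the stages become more expensive to apply, this number falls in proportion, so that removing the exceptions always costs about $k$ products.

Several tools are borrowed. Coarse corrections are classical [24]. Chains of regularized preconditioners appear in [6], and deflation without a stored basis in [3, 5]. Implicit block Krylov matrices in extended precision appear in [26]. Random perturbations are used to separate eigenvalues in [18, 26]. Our thinning of zeros is a form of the discretization of logarithmic potentials [28]. Tuning by test runs and keeping the inner iteration fixed follow [20].

Section 2 states the main theorem and develops the polynomial framework. Section 3 constructs the inner iterations and proves the theorem. Section 4 compares the method with others, and Section 5 gives conclusions.

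Vectors are set in bold, $\|\cdot\|$ is the 2-norm, and $A^\dagger$ is the pseudoinverse. For a polynomial $q$, $\|q\|_c$ is the 2-norm of its monomial coefficients. Constants in $O(\cdot)$ are absolute, except in Section 4.2.

## 2. Preconditioning framework for nested inner iterations.

### 2.1. Main theorem.

The residual norm of $k$ exact GMRES steps for $G\boldsymbol x=\boldsymbol c$, started from zero, is

$$\rho_k(G,\boldsymbol c)=\min\{\|p(G)\boldsymbol c\|:\ \deg p\le k,\ p(0)=1\}.$$

Our benchmark is

$$\rho_k^\delta=\sup\ \rho_k(A^{\mathsf T}A+E,\ A^{\mathsf T}\boldsymbol b+\boldsymbol e),$$

where $E$ ranges over diagonal matrices with entries in $[0,\delta]$ and $\|\boldsymbol e\|\le\delta$. The polynomial may depend on the perturbation, so one zero suffices to annihilate an isolated eigenvalue. In Greenbaum's bound, a single polynomial must serve all perturbations.

We use standard floating-point arithmetic with unit roundoff $u=2^{-W}$, without overflow or underflow. A computed product $A\boldsymbol v$ or $A^{\mathsf T}\boldsymbol v$ may have any error of norm at most $(m+n)^2u\|\boldsymbol v\|$. For $\|A\|\le1$, the usual algorithm satisfies this [14].

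**THEOREM 2.1.** *Let $\|A\|\le1$, $\|\boldsymbol b\|\le1$, $0<\delta\le1/2$, and $L=\lceil3\log_2((m+n)/\delta)\rceil+14$. Let $1\le k\le n$ and $1\le J\le L$ be integers. There is a randomized algorithm with word length $W=O(Jk^{1/J}L^2)$, accessing $A$ only through products with $A$ and $A^{\mathsf T}$, whose output satisfies*

$$\|A^{\mathsf T}(\boldsymbol b-A\boldsymbol x)\|\le\rho_k^\delta+6\delta\,(1+\|A^\dagger\boldsymbol b\|)\tag{2.1}$$

*with probability at least $1-\delta$. It uses at most*

(i) *$k^{1+2/J}L^{O(J)}$ matrix-vector products,*

(ii) *storage for $(m+n+k^2)\,k^{2/J}L^{O(1)}$ numbers, and*

(iii) *$(n+k^2)\,k^{1+3/J}L^{O(J)}$ further arithmetic operations.*

Taking $J=\min\{\lceil4/\varepsilon\rceil,L\}$ gives the bounds in the abstract. If $m$ and $1/\delta$ are polynomial in $n$, taking $J$ near $(\log k/\log L)^{1/2}$ makes all overheads $n^{o(1)}$.

We first treat the following systems. Section 3.4 reduces (1.1) to them.

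**DEFINITION 2.2.** *Let $L$ be an integer and $\gamma=2^{-L}\le1/(100n)$. A pair $(G,\boldsymbol c)$ is $\gamma$-separated if $G\in\mathbf R^{n\times n}$ is symmetric, $\|G\|\le2$, $\|\boldsymbol c\|\le2$, and the eigenvalues $\lambda_i$ and unit eigenvectors $\boldsymbol u_i$ of $G$ satisfy*

$$\lambda_1\ge\gamma,\qquad\lambda_{i+1}-\lambda_i\ge\gamma,\qquad|\boldsymbol u_i^{\mathsf T}\boldsymbol c|\ge\gamma .$$

Fix such a pair and $k\le n$, and let $p$ attain $\rho_k(G,\boldsymbol c)$. For $k<n$, $p$ is the $k$th orthogonal polynomial for the weights $\lambda_i(\boldsymbol u_i^{\mathsf T}\boldsymbol c)^2$ at the points $\lambda_i$. For $k=n$, its zeros are the $\lambda_i$. Hence

$$p(\xi)=\prod_{i=1}^k(1-\xi/\theta_i),\qquad\theta_i\in[\gamma,2],\qquad|p(\lambda_j)|\le2/\gamma\quad\text{for all }j,\tag{2.2}$$

where the last bound follows from $\|p(G)\boldsymbol c\|\le\|\boldsymbol c\|$. The algorithm never computes $p$. The analysis uses it through

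$$\mu(\sigma)=\ln p(-\sigma)=\sum_{i=1}^k\ln(1+\sigma/\theta_i).$$

This function is increasing and concave, and $\mu(0)=0$. Together with (2.2), this gives

$$\mu(\sigma)\le2\mu(\sigma/2),\qquad\mu(1)\le kL,\qquad\mu(\gamma^2)\le1.\tag{2.3}$$

### 2.2. Outer iteration.

The first lemma shows that, with the preconditioner $(G+\sigma I)^{-1}$, about $\mu(\sigma)+L$ outer iterations do the work of $p$. Given $\sigma>0$, call $\theta_i$ *low* if $\theta_i\le2\sigma$ and *high* otherwise. Factor $p=p_{\rm low}\,p_{\rm high}$ accordingly, with both factors equal to 1 at zero. Put $t(\xi)=\sigma/(\xi+\sigma)$.

**LEMMA 2.3.** *There are at most $3\mu(\sigma)$ low zeros. For an integer $K\ge8\mu(\sigma)+3L$, the function $\varphi(\xi)=t(\xi)^Kp_{\rm low}(\xi)$ has the following properties.*

(a) *$\varphi(\xi)=f(t(\xi))$ for a polynomial $f$ of degree $K$ with $f(1)=1$. The zeros of $f$ are $0$ and the numbers $t(\theta_i)$ with $\theta_i$ low. The absolute values of its coefficients sum to at most $2^K$.*

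(b) *$|\varphi|\le|p|$ on $[0,\sigma]$, and $|\varphi|\le\gamma^3$ on $[\sigma,\infty)$.*

(c) *$\varphi(-\tau)\ge e^{\mu(\tau)}$ for $0<\tau<\sigma$.*

*Proof.* Write $\mu=\mu(\sigma)$. Each low zero contributes at least $\ln(3/2)>1/3$ to $\mu$, so their number $\nu$ is at most $3\mu$. Since $(1-\xi/\theta)t(\xi)=(1+\sigma/\theta)t(\xi)-\sigma/\theta$, we have

$$f(t)=t^{K-\nu}\prod_{\theta_i\text{ low}}\bigl((1+\sigma/\theta_i)t-\sigma/\theta_i\bigr).$$

Its absolute coefficients sum to at most $\prod_i(1+2\sigma/\theta_i)\le e^{2\mu}\le2^K$. This proves (a).

On $[0,1]$, the factor belonging to $\theta_i$ has modulus at most $1+\sigma/\theta_i$. For $\xi\ge\sigma$ we have $t(\xi)\le1/2$, and so

$$|\varphi(\xi)|\le2^{\nu-K}e^\mu\le2^{5\mu-K}\le\gamma^3.$$

Let $S$ be the sum of $\sigma/\theta_i$ over the high zeros. Since $\ln(1+y)\ge y/2$ on $[0,1]$, we have $S\le2\mu\le K/4$. For $0\le\xi\le\sigma$, the inequality $1-y\ge e^{-2y}$ on $[0,1/2]$ gives

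$$p_{\rm high}(\xi)\ge e^{-2S\xi/\sigma}\ge e^{-K\xi/(2\sigma)}\ge t(\xi)^K.$$

This completes (b). Finally, $t(-\tau)^K\ge e^{K\tau/\sigma}\ge e^{S\tau/\sigma}\ge p_{\rm high}(-\tau)$, which gives (c). ∎

### 2.3. Inner iteration.

We now pass from a shift $\sigma$ to a smaller shift $\tau$. The degree required depends on the ratio $\mu(\sigma)/\mu(\tau)$, and these ratios telescope when the inner iterations are nested.

**LEMMA 2.4.** *Let $\gamma^2\le\tau\le\sigma/2\le1/2$, let $d\ge3L$ be an integer, and suppose that*

$$\mu(\tau)\ge54L+216L\,\mu(\sigma)/d.\tag{2.4}$$

*Let $\hat G$ be symmetric with $\|\hat G-G\|\le\gamma^2$, and put $M=(\hat G+\tau I)(\hat G+\sigma I)^{-1}$. Then there is a polynomial $q$ of degree $d$, with $q(0)=1$ and $\|q\|_c\le\gamma^{-3d}$, such that $|q|\le\gamma^{13}$ at all but at most $3\mu(\sigma)$ eigenvalues of $M$.*

*Proof.* Let $s=\lceil(8\mu(\sigma)+3L)/d\rceil$. Then $s\le2+8\mu(\sigma)/d$, so $\mu(\tau)\ge27Ls$. Apply Lemma 2.3 with $K=sd$, and let $z_1\le\dots\le z_K$ be the zeros of $f$. They lie in $[0,1)$. Keep every $s$th zero and set

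$$h(t)=\prod_{j=1}^d\frac{t-z_{js}}{t_*-z_{js}},\qquad t_*=t(-\tau)\in[1+\gamma^2,2].$$

Call an index $j$ *exceptional* if $|\lambda_j-\theta_i|<\gamma/4$ for some low zero $\theta_i$. By separation, each low zero accounts for at most one index. Thus there are at most $3\mu(\sigma)$ exceptional indices. Let $j$ be any other index, and let $\xi$ be the $j$th eigenvalue of $\hat G$. By Weyl's inequality, $|\xi-\lambda_j|\le\gamma^2$, and in particular $0<\xi\le3$.

We first show that $|\varphi(\xi)|\le\gamma^{-2}$. If $\lambda_j$ has distance at least $\gamma/4$ from all zeros of $p$, then

$$|p(\xi)|\le(1+4\gamma)^k|p(\lambda_j)|\le4/\gamma,$$

and Lemma 2.3(b) applies. Otherwise $\lambda_j$ is within $\gamma/4$ of a high zero $\theta$. Then $\xi>\theta-\gamma/2\ge\theta/2>\sigma$, so $|\varphi(\xi)|\le\gamma^3$.

Next, $t(\xi)\ge\gamma^2/4$, and for each low zero

$$|t(\xi)-t(\theta_i)|=\frac{\sigma|\xi-\theta_i|}{(\xi+\sigma)(\theta_i+\sigma)}\ge\frac{\gamma/8}{4\cdot3}\ge\gamma^2 .$$

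So for both $t=t(\xi)$ and $t=t_*$, all distances $|t-z_i|$ lie in $[\gamma^2/4,2]$. For either point, the sequence $a_i=\ln|t-z_i|$ is first nonincreasing and then nondecreasing. Its total variation is therefore at most $2\ln(8/\gamma^2)\le6\ln(1/\gamma)$.

In each block of $s$ consecutive indices, the last term differs from the block average by at most the variation within the block. Summing over the blocks gives

$$\Bigl|\sum_{j=1}^da_{js}-\frac1s\sum_{i=1}^Ka_i\Bigr|\le6\ln(1/\gamma).$$

We use this at both points, together with Lemma 2.3(c), to obtain

$$|h(t(\xi))|\le\gamma^{-12}\left|\frac{\varphi(\xi)}{\varphi(-\tau)}\right|^{1/s}\le\gamma^{-14}e^{-\mu(\tau)/s}\le\gamma^{13}.$$

The eigenvalue of $M$ corresponding to $\xi$ is $1-t(\xi)/t_*$. Hence $q(y)=h(t_*(1-y))$ has the required values. Its zeros are at least $1-1/t_*=\tau/\sigma\ge\gamma^2$, so $\|q\|_c\le(1+\gamma^{-2})^d\le\gamma^{-3d}$. ∎

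## 3. Nested stationary inner-iteration preconditioning.

### 3.1. Inner iteration with an implicit coarse correction.

Let $M$ be symmetric with spectrum in $[\gamma^2,1]$, and let $d\ge L$ and $\nu\ge1$ be integers. We use two independent random matrices.

The first is a subsampled Hadamard transform. Let $N$ be the least power of two with $N\ge n$. Multiply the rows of the $N\times N$ Walsh–Hadamard matrix, with entries $\pm1$, by random signs. Let $\Omega$ consist of the first $n$ rows and of $r$ columns sampled without replacement. Then $\|\Omega\|\le\sqrt N\le\gamma^{-1}$. The matrix is described by $O(n)$ numbers, and a product with it or its transpose takes $O(nL)$ operations. By [29, Lemmas 3.3 and 3.4], a choice $r=\min\{N,O((\nu+L)L)\}$ has the following property.

**(S1)** For a fixed matrix $U$ with at most $\nu$ orthonormal columns, $U^{\mathsf T}\Omega\Omega^{\mathsf T}U\succeq I$ with probability at least $1-\gamma^3$.

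The second matrix $\Psi\in\mathbf R^{n\times w}$ has independent random signs as entries. A choice $w=O(d)$ has the following property.

**(S2)** For a fixed linear space of $n\times n$ matrices of dimension at most $d+1$, with probability at least $1-\gamma^3$ every $H$ in the space satisfies $\|H\|_F^2\le\frac2w\|H\Psi\|_F^2$.

Indeed, for a fixed $H$ with $\|H\|_F=1$, the quadratic form $\frac1w\|H\Psi\|_F^2-\|H\|_F^2$ exceeds $1/4$ in modulus with probability at most $2e^{-w/96}$ [27, Theorem 1]. Take a union bound over a $1/4$-net of the unit sphere with at most $9^{d+1}$ points. The maximum modulus of a quadratic form on the sphere is at most twice its maximum modulus on such a net.

Define

$$Z=[\Omega,M\Omega,\dots,M^d\Omega],\qquad Q=(Z^{\mathsf T}MZ+\alpha I)^{-1},\qquad Y=ZQZ^{\mathsf T},\qquad\alpha=\gamma^{6d+26}.$$

Only $Q$ and the description of $\Omega$ are stored. A product with $Z^{\mathsf T}$ is formed from successive powers of $M$, and a product with $Z$ by Horner's rule. Each takes $d$ products with $M$ and $O(1)$ vectors of length $n$.

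For a polynomial $q(y)=1-y\pi(y)$ of degree at most $d$, consider the following stationary iteration for $M\boldsymbol y=\boldsymbol g$:

$$\begin{cases}\boldsymbol y^{(i+\frac12)}=\boldsymbol y^{(i)}+\pi(M)(\boldsymbol g-M\boldsymbol y^{(i)}),\\ \boldsymbol y^{(i+1)}=\boldsymbol y^{(i+\frac12)}+Y(\boldsymbol g-M\boldsymbol y^{(i+\frac12)}).\end{cases}$$

One step from zero yields $X\boldsymbol g$, where $X=\pi(M)+Yq(M)$. The iteration matrix is

$$I-XM=H(q):=(I-YM)\,q(M).$$

We choose $q$ by test runs, minimizing the convex quadratic function

$$\Phi(q)=\tfrac1w\|H(q)\Psi\|_F^2+\alpha\|q\|_c^2 .$$

**Algorithm 3.1** Trial of an inner iteration for $M$.

1. *Draw new matrices $\Omega$ and $\Psi$.*
2. *Compute the blocks $\Omega^{\mathsf T}M^i\Omega$, $1\le i\le2d+1$, one column at a time, and form $Q$.*
3. *Minimize $\Phi$ over all $q$ with $\deg q\le d$ and $q(0)=1$.*
4. *If the minimum is at most $2\gamma^{19}$, accept the corresponding $X$. Otherwise reject.*

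**LEMMA 3.1.** *With probability at least $1-2\gamma^3$, both of the following hold for polynomials of degree at most $d$ that equal 1 at zero.*

(a) *If some $q_*$ has $\|q_*\|_c\le\gamma^{-3d}$ and $|q_*|\le\gamma^{13}$ at all but at most $\nu$ eigenvalues of $M$, then $\min\Phi\le\gamma^{19}$.*

(b) *If $\Phi(q)\le3\gamma^{19}$, then $\|X-M^{-1}\|\le\gamma^7/2$.*

*Proof.* (a) Fix $q_*$ before $\Omega$ is drawn. Let the columns of $U$ be orthonormal eigenvectors for the excepted eigenvalues, and assume the event in (S1). For a unit vector $\boldsymbol g$, choose $\boldsymbol y$ with $U^{\mathsf T}\Omega\boldsymbol y=U^{\mathsf T}\boldsymbol g$ and $\|\boldsymbol y\|\le1$. Then $q_*(M)\Omega\boldsymbol y=Z\boldsymbol z$ for a vector with $\|\boldsymbol z\|\le\gamma^{-3d}$.

Put $\boldsymbol v=q_*(M)\boldsymbol g$. Since $\boldsymbol g-\Omega\boldsymbol y$ is orthogonal to the columns of $U$, we have $\|\boldsymbol v-Z\boldsymbol z\|\le\gamma^{13}(1+\gamma^{-1})$. Therefore

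$$(\boldsymbol v-Z\boldsymbol z)^{\mathsf T}M(\boldsymbol v-Z\boldsymbol z)+\alpha\|\boldsymbol z\|^2\le5\gamma^{24}.$$

As a function of $\boldsymbol z$, the left side is minimized at $QZ^{\mathsf T}M\boldsymbol v$. Hence $\gamma^2\|(I-YM)\boldsymbol v\|^2\le5\gamma^{24}$, and so $\|H(q_*)\|\le\gamma^{10}$. Because $\|\Psi\|_F^2=nw$, it follows that $\Phi(q_*)\le n\gamma^{20}+\gamma^{26}\le\gamma^{19}$.

(b) Condition on $\Omega$, and apply (S2) to the span of the matrices $(I-YM)M^i$, $0\le i\le d$. Then $\|H(q)\|^2\le6\gamma^{19}\le\gamma^{18}/4$. The claim follows from $M^{-1}-X=H(q)M^{-1}$. ∎

### 3.2. Automatic tuning of the shifts.

Set

$$D=\lceil k^{1/J}\rceil,\qquad d=864LD,\qquad\mu_j=216L+kLD^{-j},\qquad K=1739L,\qquad l=1750.$$

Algorithm 3.2 builds operators $P_j\approx(G+\sigma_jI)^{-1}$. They are never formed: a product with $P_j$ calls $P_{j-1}$ recursively. The last line minimizes the residual of a system $(G_*,\boldsymbol c_*)$ with $\|G_*\|\le2$ and $\|\boldsymbol c_*\|\le2$. This will be either $(G,\boldsymbol c)$ or (1.2).

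**Algorithm 3.2** Nested inner-iteration minimal residual method.

1. *Set $\sigma_0=1$ and $P_0=\frac12\sum_{i=0}^{5L-1}\bigl(\frac12(I-G)\bigr)^i$.*
2. *For $j=1,\dots,J$, Do*
3. $\quad$ *Set $\sigma_j=\sigma_{j-1}$ and $P_j=P_{j-1}$.*
4. $\quad$ *For $\tau=\sigma_{j-1}/2,\ \sigma_{j-1}/4,\dots$ with $\tau\ge\gamma^2$, Do*
5. $\qquad$ *Run Algorithm 3.1 for $M=I-(\sigma_{j-1}-\tau)P_{j-1}$ with $\nu=\lceil3\mu_{j-1}\rceil$.*
6. $\qquad$ *If it accepts, set $\sigma_j=\tau$ and $P_j=\frac12(XP_{j-1}+P_{j-1}X^{\mathsf T})$. Otherwise leave the loop over $\tau$.*
7. $\quad$ *EndDo*
8. *EndDo*
9. *Let $\hat T=\sigma_J\sum_{i=0}^{l-1}\bigl(I-P_J(G+\sigma_JI)\bigr)^iP_J$, and compute $V=[\hat T\boldsymbol c,\dots,\hat T^K\boldsymbol c]$.*
10. *Return $\boldsymbol x=V\boldsymbol z$, where $\boldsymbol z$ minimizes $\|\boldsymbol c_*-G_*V\boldsymbol z\|^2+\gamma^{2l}\|\boldsymbol z\|^2$.*

Lines 9 and 10 perform $K=O(L)$ outer iterations, each with $l$ stationary inner iterations for $G+\sigma_JI$.

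Stationarity is essential. The polynomial $q$ may be exponentially large at the excepted eigenvalues, so the coarse correction must be built for exactly the operator that will be applied. Since each $P_j$ is a fixed symmetric matrix, its inaccuracy can be regarded as a fixed perturbation of $G$.

**LEMMA 3.2.** *With probability at least $1-\gamma$, for $0\le j\le J$ there are symmetric matrices $G_j$ such that*

$$P_j=(G_j+\sigma_jI)^{-1},\qquad\|G_j-G\|\le(j+1)\gamma^4\le\gamma^3,\qquad\mu(\sigma_j)\le\mu_j.\tag{3.1}$$

*This remains true if, in each trial, $\min\Phi$ is evaluated with error at most $\gamma^{19}$ and $X$ is replaced by a matrix within distance $\gamma^7/2$.*

*Proof.* There are at most $2LJ$ trials, each with fresh randomness, and $4LJ\gamma^3\le\gamma$. In the following induction we may therefore assume the conclusions of Lemma 3.1 in every trial. We use the elementary implication

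$$\|F\|\le4,\quad\|P-F^{-1}\|\le\gamma^5\quad\Longrightarrow\quad\|P^{-1}-F\|\le\frac{16\gamma^5}{1-4\gamma^5}\le\gamma^4.\tag{3.2}$$

The Neumann series gives $\|P_0-(G+I)^{-1}\|\le\gamma^5$. With (2.3) and (3.2), this proves the case $j=0$.

Assume (3.1) for $j-1$, and write $\sigma=\sigma_{j-1}$. The matrix $G_{j-1}$ is positive definite. Hence $\|P_{j-1}\|\le\gamma^{-2}$, and

$$M=(G_{j-1}+\tau I)(G_{j-1}+\sigma I)^{-1}$$

has spectrum in $[\gamma^2,1]$. If a trial accepts, then $\min\Phi\le3\gamma^{19}$, so the matrix $X$ that is used satisfies $\|X-M^{-1}\|\le\gamma^7$. Since $M^{-1}P_{j-1}=(G_{j-1}+\tau I)^{-1}$, the symmetric matrix $P_j$ lies within $\gamma^5$ of $(G_{j-1}+\tau I)^{-1}$. Now (3.2) gives the first two assertions. They are immediate if no trial accepts.

If $\sigma_j=\gamma^2$, then $\mu(\sigma_j)\le1\le\mu_j$. Otherwise the trial with $\tau=\sigma_j/2$ rejected. Because $\nu\ge3\mu(\sigma)$, Lemmas 2.4 and 3.1(a) show that (2.4) fails for this $\tau$. By (2.3),

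$$\mu(\sigma_j)\le2\mu(\tau)<108L+\frac{\mu_{j-1}}{2D}\le\mu_j.\qquad∎$$

### 3.3. Convergence bound, rounding errors, and cost.

In the next theorem, products of $G$ and $G_*$ with a vector $\boldsymbol v$ may have errors of norm at most $\gamma^{-1}u\|\boldsymbol v\|$. The vectors $\boldsymbol c$ and $\boldsymbol c_*$ may have errors of norm at most $\gamma^{-1}u$.

**THEOREM 3.3.** *Let $(G,\boldsymbol c)$ be $\gamma$-separated, $1\le k\le n$, and $1\le J\le L$. Run Algorithm 3.2 with a suitable word length $W=O(Jk^{1/J}L^2)$. With probability at least $1-\gamma$, its output satisfies*

$$\|\boldsymbol c_*-G_*\boldsymbol x\|\le\|\boldsymbol c_*-G_*\boldsymbol y\|+\gamma^2\tag{3.3}$$

*for a vector $\boldsymbol y$ with*

$$\|\boldsymbol c-G\boldsymbol y\|\le\rho_k(G,\boldsymbol c)+2\gamma^3,\qquad\|\boldsymbol y\|\le2\|G^{-1}\boldsymbol c\|+1.\tag{3.4}$$

*In particular, $\|\boldsymbol c-G\boldsymbol x\|\le\rho_k(G,\boldsymbol c)+\gamma$ if $(G_*,\boldsymbol c_*)=(G,\boldsymbol c)$. The cost obeys* (i)–(iii) *of Theorem 2.1, without the term $m$.*

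Thus, for separated systems, the comparison is with exact GMRES on the same system.

*Proof. Convergence.* Assume (3.1), and suppose for now that lines 9 and 10 are exact. Put $\sigma=\sigma_J$ and $T=\sigma(G+\sigma I)^{-1}$. Since $D^J\ge k$, we have $\mu(\sigma)\le217L$, so Lemma 2.3 applies with $K=1739L$. Let

$$\boldsymbol y=G^{-1}(I-\varphi(G))\boldsymbol c.$$

The bound $|\varphi|\le|p|+\gamma^3$ on $[0,\infty)$ gives the first inequality in (3.4). It also gives

$$\|\boldsymbol y\|\le\|G^{-1}\boldsymbol c\|+\|G^{-1}p(G)\boldsymbol c\|+2\gamma^2 .$$

For a symmetric positive definite system, the Euclidean error of the minimal residual iterates decreases monotonically [8, Section 2]. Hence $\|G^{-1}p(G)\boldsymbol c\|\le\|G^{-1}\boldsymbol c\|$, and the second inequality follows.

Write $1-f(t)=(1-t)g(t)$. The coefficients of $g$ are tail sums of those of $f$, so they are at most $2^K$ in modulus. Since $I-T=\sigma^{-1}GT$ and $K\le\gamma^{-2}$,

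$$\boldsymbol y=\sigma^{-1}Tg(T)\boldsymbol c=\sum_{i=1}^K\zeta_iT^i\boldsymbol c,\qquad\sum_i|\zeta_i|\le K2^K\gamma^{-2}\le\gamma^{-1743}.$$

The iteration matrix in line 9 is $P_J(G_J-G)$, whose norm is at most $\gamma$. Therefore $\|\hat T-T\|\le\gamma^l$, and $\|(\hat T^i-T^i)\boldsymbol c\|\le4K\gamma^l\le\gamma^{l-3}$ for $i\le K$. Consequently $\|V\boldsymbol\zeta-\boldsymbol y\|\le\gamma^4$ and $\gamma^l\|\boldsymbol\zeta\|\le\gamma^7$. Comparing the minimizer in line 10 with $\boldsymbol\zeta$ proves (3.3), with $\gamma^3$ in place of $\gamma^2$.

*Rounding errors.* Define $P_j$ by evaluating the formulas above exactly on the stored data, namely the rounded symmetric matrices $Q$ and the rounded coefficients of the polynomials. Then $P_j$ is exactly symmetric. Let $\epsilon_j\|\boldsymbol v\|$ bound the error of a computed product $P_j\boldsymbol v$. Since $\|\frac12(I-G)\|\le\frac12$, we have $\epsilon_0\le\gamma^{-O(1)}u$. We proceed by induction alongside Lemma 3.2. Below, *small* means at most $\Gamma(\epsilon_{j-1}+u)$, where $\Gamma=\gamma^{-O(d)}$ does not depend on $j$.

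Consider a trial at level $j$. The matrices $P_{j-1},M,Z,Z^{\mathsf T},Q$ have norms at most $\gamma^{-O(d)}$. Since $\|M\|\le1$, errors made in forming powers of $M$ or in Horner's rule are not amplified by later steps. Thus the errors in the computed blocks $\Omega^{\mathsf T}M^i\Omega$ are small. So are the errors in products with $Z$ and $Z^{\mathsf T}$, relative to the norm of the input.

The trial solves two symmetric positive definite problems: it inverts $Z^{\mathsf T}MZ+\alpha I$, and it solves the normal equations for $\Phi$. Both matrices have order $\gamma^{-O(1)}$ and spectrum in $[\alpha,\gamma^{-O(d)}]$, and the right-hand sides have norm at most $\gamma^{-O(d)}$. By the perturbation bound for linear systems and the backward stability of Cholesky factorization [14, Chapters 7 and 10], the errors in $Q$, then in the coefficients of $\Phi$, and then in $q$ and $\min\Phi$ are small. Also $\|q\|_c\le\gamma^{-O(d)}$. Hence the matrix $X$ defined by the stored data differs from the exact one by a small amount.

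A product with $P_j$ is made of a bounded number of sums and products involving $P_{j-1},M,\pi(M),Z,Z^{\mathsf T},Q$. It follows that $\epsilon_j$ is small as well, and therefore $\epsilon_j\le(2\Gamma)^{j+1}u$.

Take $W$ to be a sufficiently large constant multiple of $JdL$. Then every small quantity is below $\Gamma^{-1}\gamma^{19}$. This justifies the perturbation bounds and meets the tolerances in Lemma 3.2. Finally, the normal equations of line 10 have spectrum in $[\gamma^{2l},\gamma^{-O(1)}]$. Rounding in lines 9 and 10 thus changes $\boldsymbol x$ by at most $\gamma^{-O(1)}(\epsilon_J+u)\le\gamma^3$, and (3.3) follows.

*Cost.* A product with $X$ or $X^{\mathsf T}$ takes $3d$ products with $M$. Thus a product with $P_j$ takes at most $5L(8d)^j\le D^jL^{O(J)}$ products with $G$. At level $j$, the number of columns of $\Omega$ is

$$r=O\bigl(L^2(1+kD^{1-j})\bigr).$$

A trial uses $r(2d+1)$ products with $P_{j-1}$ in step 2. It uses $O(wd^2)=O(d^3)$ more to form the vectors $(I-YM)M^i\boldsymbol\psi$ for the columns $\boldsymbol\psi$ of $\Psi$. Since $D^J\le2^Jk$, a trial takes at most

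$$O(rd+d^3)\,D^{j-1}L^{O(J)}\le kD^2L^{O(J)}$$

products with $G$. There are at most $2LJ$ trials, and lines 9 and 10 use $O(L)$ products with $P_J$, $G$, and $G_*$. This proves (i).

Each level stores a matrix $Q$ of order $r(d+1)=O(kDL^3)$ and $O(n+rd)$ further numbers. The columns of $\Psi$ are generated and processed one at a time, so a trial needs $O(d)$ additional vectors. The matrix $V$ has $O(L)$ columns. This proves (ii).

At each level, the vector operations and the products with $\Omega$, $\Omega^{\mathsf T}$, and $Q$ average at most $(n+k^2)DL^{O(1)}$ operations per product with $M$. The number of products with $M$ is bounded by (i). The dense factorizations and inversions take $k^3D^3L^{O(1)}$ operations. This proves (iii). ∎

### 3.4. Least squares problems of any rank.

We use Minami's estimate [19] in its form for an arbitrary symmetric matrix [10]. Suppose that independent random numbers with density at most $\beta$ are added to the diagonal of a symmetric matrix of order $n$. Then a given interval of length $h$ contains two or more eigenvalues with probability at most $(\pi\beta nh)^2$.

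*Proof of Theorem 2.1.* Let $\gamma=2^{-L}$, so that $\gamma\le10^{-4}(\delta/(m+n))^3$. Draw the diagonal entries of $E$ uniformly from $[\delta/2,\delta]$ and the entries of $\boldsymbol e$ uniformly from $[-\delta^2/n,\delta^2/n]$. Round them to floating-point numbers in the same intervals. Put

$$G=A^{\mathsf T}A+E,\qquad\boldsymbol c=A^{\mathsf T}\boldsymbol b+\boldsymbol e.$$

Cover $[0,2]$ by at most $3/(2\gamma)$ intervals of length $4\gamma$, starting at the multiples of $2\gamma$. By Minami's estimate, before $E$ is rounded, two eigenvalues are closer than $2\gamma$ with probability at most $1000n^2\gamma/\delta^2\le\delta/10$.

Now condition on the rounded $E$. Each $\boldsymbol u_i$ has a component of modulus at least $n^{-1/2}$. Before $\boldsymbol e$ is rounded, $\boldsymbol u_i^{\mathsf T}\boldsymbol c$ therefore has density at most $n^{3/2}/(2\delta^2)$. Some $|\boldsymbol u_i^{\mathsf T}\boldsymbol c|$ is below $2\gamma$ with probability at most $2n^{5/2}\gamma/\delta^2\le\delta/10$.

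The two roundings change the eigenvalues and these components, respectively, by less than $\gamma/2$. Also $\lambda_1\ge\delta/2$. Thus $(G,\boldsymbol c)$ is $\gamma$-separated with probability at least $1-\delta/5$.

Apply Theorem 3.3 with $G_*=A^{\mathsf T}A$ and $\boldsymbol c_*=A^{\mathsf T}\boldsymbol b$. The assumed accuracy of products with $A$ and $A^{\mathsf T}$ implies the accuracy required there. Let $\boldsymbol x^\dagger=A^\dagger\boldsymbol b$. Then

$$G^{-1}\boldsymbol c=\boldsymbol x^\dagger-G^{-1}E\boldsymbol x^\dagger+G^{-1}\boldsymbol e.$$

Since $\|G^{-1}\|\le2/\delta$ and $\|\boldsymbol e\|\le\delta^2$, this vector has norm at most $3\|\boldsymbol x^\dagger\|+1$. Hence $\|\boldsymbol y\|\le6\|\boldsymbol x^\dagger\|+3$, and

$$\|A^{\mathsf T}(\boldsymbol b-A\boldsymbol x)\|\le\|\boldsymbol c-G\boldsymbol y\|+\|\boldsymbol e\|+\delta\|\boldsymbol y\|+\gamma^2\le\rho_k^\delta+6\delta(1+\|\boldsymbol x^\dagger\|).$$

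The total failure probability is at most $\delta/5+\gamma\le\delta$. Products with $G$ need one additional vector of length $m$. ∎

## 4. Comparisons with other methods.

### 4.1. Work and memory.

Suppose that $A$ has no zero rows or columns, that its entries have $O(\log n)$ bits, and that $m$ and $1/\delta$ are polynomial in $n$. Table 4.1 lists the costs, up to factors $n^{o(1)}$.

TABLE 4.1. *Cost of $k$ GMRES steps and of attaining* (2.1).

| Method | Products | Memory (bits) | Bit operations |
|---|---|---|---|
| Full GMRES | $k$ | $m+nk$ | $k\,\mathrm{nnz}(A)+nk^2$ |
| Theorem 2.1 | $k$ | $m+n+k^2$ | $k\,\mathrm{nnz}(A)+k^3$ |

For example, if $\mathrm{nnz}(A)=O(n)$ and $k=\sqrt n$, the memory falls from $n^{3/2}$ to $n^{1+o(1)}$, and the work from $n^2$ to $n^{3/2+o(1)}$.

Any GMRES bound for exact arithmetic that survives the perturbations defining $\rho_k^\delta$ carries over to this cost. We illustrate this with the setting of [1, Problem 2.9]. Let $A$ have full column rank and smallest singular value at least $\sqrt\delta$. Suppose that all singular values, except the $k_1$ largest and the $k_2$ smallest, lie in $[\eta,\kappa\eta]$, where $\eta\ge\sqrt\delta$.

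Then $A^{\mathsf T}A+E$ has at most $k_1$ eigenvalues above $[\eta^2,2\kappa^2\eta^2]$ and at most $k_2$ below it. As in [2], take a factor $1-\xi/\lambda$ for each such eigenvalue $\lambda$. On the remaining eigenvalues, the factors have modulus at most 1 for large $\lambda$ and at most $2/\delta$ for small $\lambda$. Multiplying by a Chebyshev polynomial gives $\rho_k^\delta\le\delta$ for

$$k=\min\{n,\ k_1+O((k_2+1)\kappa\log(2/\delta))\}.$$

Thus this classical count is attained, up to a factor $n^{o(1)}$, with the memory and bit complexity in the last row of Table 4.1.

### 4.2. Polynomial inner iterations alone.

For a matrix with normalized columns, the Cimmino-NR inner iteration of [20] is a polynomial in $A^{\mathsf T}A$. One may ask whether nested polynomial iterations with optimally tuned coefficients would suffice. The next theorem rules out every fixed polynomial scheme of polynomial degree with few parameters, even in exact arithmetic.

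We use the following theorem of Beurling [4]. Let $v$ be subharmonic in $\mathbf C$ with $v(0)>0$, and suppose that $v\le0$ on a closed set $S\subset(0,1]$. Then, for an absolute constant $c_0>0$,

$$\max_{|\zeta|=1}v(\zeta)\ge c_0\,v(0)\exp\Bigl(\frac12\int_S\frac{d\xi}{\xi}\Bigr).\tag{4.1}$$

**THEOREM 4.1.** *Fix an integer $a\ge1$, let $n$ be sufficiently large, and let $\gamma$ be the largest power of two not exceeding $n^{-5a-3}$. Let $q(\xi;\boldsymbol z)$ be a real polynomial in $\xi$ and at most $n/\ln^2n$ parameters $\boldsymbol z$, of total degree at most $n^a$, with $q(0;\boldsymbol z)=1$. Then there is a $\gamma$-separated pair $(G,\boldsymbol c)$ of order $n$, with $\|\boldsymbol c\|=1$, such that $\|q(G;\boldsymbol z)\boldsymbol c\|>1/4$ for every real $\boldsymbol z$.*

*Proof.* Let $\kappa=n^{5a}$ and $\boldsymbol c=n^{-1/2}(1,\dots,1)^{\mathsf T}$. Let $G$ be diagonal, with independent entries of density $1/(\xi\ln\kappa)$ on $[1/\kappa,1]$. The pair fails to be $\gamma$-separated with probability at most $n^2\kappa\gamma\le1/n$.

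The sets

$$S_{\boldsymbol z}=\{\xi\in[1/\kappa,1]:\ q(\xi;\boldsymbol z)^2\le1/4\}$$

form a class of Vapnik–Chervonenkis dimension $O(n/\ln n)$ [9, Theorem 2.2]. By uniform convergence [30], with probability tending to one, the fraction of eigenvalues in every $S_{\boldsymbol z}$ is within $1/4$ of the probability of that set. Fix a $G$ with both properties.

Suppose that $\|q(G;\boldsymbol z)\boldsymbol c\|\le1/4$. Then at least three quarters of the eigenvalues lie in $S=S_{\boldsymbol z}$, so $\int_Sd\xi/\xi\ge\frac12\ln\kappa$. Applying (4.1) to $v=\ln|2q(\cdot\,;\boldsymbol z)|$ gives

$$\max_{|\zeta|=1}v(\zeta)\ge c_0\,n^{5a/4}\ln2 .$$

On the other hand, $S$ has Lebesgue measure at least $1/\kappa$. With $\Delta=n^a$, it therefore contains $\Delta+1$ points at mutual distance at least $1/(4\kappa\Delta)$. Lagrange interpolation at these points gives

$$\max_{|\zeta|=1}v(\zeta)\le\ln\bigl((\Delta+1)(8\kappa\Delta)^\Delta\bigr)=O(n^a\ln n).$$

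This is a contradiction for large $n$. ∎

To apply the theorem, take $a=2$, $k=n$, and a fixed $J\ge2$, and set $Y=0$ in Algorithm 3.2. Its residual is then $q(G;\boldsymbol z)\boldsymbol c$, where $\boldsymbol z$ lists the shifts and the inner and outer coefficients. There are $O(\sqrt n\log n)$ parameters, and the total degree is at most $nL^{O(J)}\le n^2$. For the pair in Theorem 4.1, no choice of these parameters reduces the residual to $1/4$, although $\rho_n(G,\boldsymbol c)=0$. With the coarse correction, Theorem 3.3 gives residual at most $\gamma$.

## 5. Conclusions.

Nested stationary inner iterations reproduce the convergence of full GMRES on the normal equation, in the perturbed sense of (2.1), for least squares problems of any rank and any spectrum. Up to the overheads in Theorem 2.1, they need the same number of matrix-vector products, and the storage of a few vectors and one $k\times k$ matrix. The coarse correction is indispensable for this construction.

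The method requires extended precision and has not been tested numerically. The analysis relies on a real spectrum, so it does not cover GMRES with a nonsymmetric preconditioner such as NR-SOR. We do not know whether the factor $k^\varepsilon$ can be replaced by a polylogarithm.
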